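# Rearrangement theorems for online gradient descent algorithms in reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which predictors regularized online gradient descent can output when one i.i.d. training set is presented in all possible orders. For a positive kernel, the $q$-norm $\varepsilon$-insensitive loss and noise of amplitude $\sigma$, the set of outputs, multiplied by the square root of the regularization parameter, has a limit shape. It consists of the functions that vanish somewhere and have squared norm at most $(1-1/q)^{q-1}(\sigma-\varepsilon)_+^q$. Without rescaling, reordering can make the least-square algorithm converge to a given function of the space if and only if its graph meets the noise band. Exact asymptotics for the generalization error in the worst order follow.

**Keywords and Phrases:** Online learning, reproducing kernel Hilbert space, data ordering, limit shape, $\varepsilon$-insensitive loss.

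**AMS Subject Classification Numbers:** 68Q32, 68T05, 62L20.

## 1 Introduction

Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\mathbf z=\{(x_t,y_t)\}_{t=1}^T$ be drawn independently from a distribution $\rho$ on $X\times\mathbb R$ with marginal $\rho_X$. For $q\ge1$ and $\varepsilon\ge0$ put $\psi(r):=(|r|-\varepsilon)_+^q$. The *generalization error* of a predictor $f$ is

$$\mathcal E(f):=\int\psi(y-f(x))\,d\rho(x,y).$$

Let $K$ be a Mercer kernel on $X$ and $\mathcal H_K$ its reproducing kernel Hilbert space (RKHS) [2]. Write $K_x:=K(x,\cdot)$ and $\kappa:=\max_x\|K_x\|_K$. We assume that $K(x,x')>0$ for all $x,x'$, as holds for the Gaussian, Laplace and Matérn kernels. The offline regularization scheme is

$$f_{\mathbf z,\lambda}:=\arg\min_{f\in\mathcal H_K}\Big\{\frac1T\sum_{t=1}^T\psi(y_t-f(x_t))+\frac\lambda2\|f\|_K^2\Big\}.\tag{1.1}$$

With $\psi'$ the right derivative, its online counterpart is

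$$f_1=0,\qquad f_{t+1}=(1-\lambda\eta_t)f_t+\eta_t\,\psi'(y_t-f_t(x_t))K_{x_t}.\tag{1.2}$$

Pontil, Ying and Zhou [12] obtained error rates for the last output $f_{T+1}$, which in some cases nearly equal those of (1.1). Such rates hide a difference between the two methods: (1.1) is a symmetric function of the sample, and (1.2) is not. Let $f^\pi_{T+1}$ be the output when the sample is presented in the order $\pi$, and define the *output set*

$$\mathcal O_T:=\{f_{T+1}^\pi:\ \pi\text{ is a permutation of }\{1,\dots,T\}\}.$$

Each fixed rearrangement is again i.i.d., so the known rates describe all but a small proportion of the orders.

This paper asks what the whole set $\mathcal O_T$ looks like. When the noise is small one might expect it to be small too, since the objective is strongly convex and every gradient points towards a nearly correct label. We show instead that it is very large as soon as the noise amplitude exceeds $\varepsilon$, and we determine its asymptotic shape. The results are stated in Section 2 and proved in Section 3. Section 4 derives the error of the worst order.

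## 2 Main results

All limits are taken as $T\to\infty$, and $\operatorname{dist}$ refers to the norm of $\mathcal H_K$.

### 2.1 Noise, parameters and the learning sequence

The conditions in the next two definitions are assumed throughout.

**Definition 1.** *We say that $\rho$ fills the band of half-width $\sigma>0$ about $f_*$ if*

1. *$\rho_X$ dominates a positive multiple of Lebesgue measure on $X$;*
2. *$f_*$ is a uniform limit of functions in $\mathcal H_K$, and $|y-f_*(x)|\le\sigma$ almost surely;*
3. *for each $\tau>0$, the conditional probabilities given $x$ of the two events $\pm(y-f_*(x))\ge\sigma-\tau$ have a positive lower bound independent of $x$.*

The typical case is independent additive noise whose support has extreme points $\pm\sigma$. For a universal kernel, $f_*$ may be any continuous function.

**Definition 2.** *Let $\eta_t=t^{-\theta}/\mu$ with a fixed $\theta\in(0,1)$. The parameters $\lambda=\lambda(T)>0$ and $\mu=\mu(T)$ are regular if $\mu\ge c\lambda^{-(q-2)_+/2}$ for a constant $c>0$, and*

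$$\lambda\to0,\qquad\frac{\eta_T\log T}{\lambda}\to0,\qquad\frac{T\lambda\eta_T}{\log^2T}\to\infty.\tag{2.1}$$

For $q\le2$ this allows a constant $\mu$ and $\lambda=T^{-a}$ with $0<a<\min\{\theta,1-\theta\}$. Every choice made in Examples 1 and 2 of [12] is regular, including those for $q>2$.

We begin with two restrictions which hold in every order. With the convention $0^0=1$, set

$$m:=\sigma-\varepsilon,\qquad B:=\Big(1-\frac1q\Big)^{q-1}m_+^q.$$

If $m>0$, then $B=\sup_{0<u<m}qu(m-u)^{q-1}$.

**Proposition 1.** *Uniformly over all sequences with $|y_t-f_*(x_t)|\le\sigma$,*

$$\max_{t\le T+1}\lambda\|f_t\|_K^2\le B+o(1).$$

*If $\sigma<\varepsilon$, then $\max_{t\le T+1}\|f_t\|_K=O(1)$.*

**Proposition 2.** *Uniformly over the same sequences,*

$$\min_{x\in X}|f_{T+1}(x)-f_*(x)|\le\sigma+\varepsilon+o(1).$$

Both are proved in the appendix.

### 2.2 Limit theorems and error rates

The first theorem resembles Riemann's theorem on the rearrangement of series.

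**Theorem 1.** *Let $\sigma>\varepsilon$ and $f\in\mathcal H_K$. If $|f(x)-f_*(x)|\le\sigma-\varepsilon$ for at least one $x\in X$, then*

$$\operatorname{dist}(f,\mathcal O_T)\to0\quad\text{in probability}.\tag{2.2}$$

*When $\varepsilon=0$, this condition is also necessary for (2.2).*

Thus $f$ needs to agree with the labels at only one point, however small the noise is.

Our principal result says that, on the scale $\lambda^{-1/2}$, Propositions 1 and 2 are the only restrictions. Define

$$\mathcal S:=\{g\in\mathcal H_K:\ \|g\|_K^2\le B,\ \ g(x)=0\text{ for some }x\in X\}.$$

Let $\omega(\ell):=\sup\{\|K_x-K_{x'}\|_\infty:|x-x'|\le\ell\}$. We require that

$$\omega(\ell_T)=o(\sqrt\lambda),\qquad\text{where }\ \ell_T:=\frac{\log^2T}{T\eta_T\sqrt\lambda}.\tag{2.3}$$

By (2.1), $\ell_T=o(\sqrt\lambda)$, so (2.3) is automatic for Lipschitz kernels. For any other $K$ it holds if, say, $\mu=\lambda^{-(q-2)_+}$ and $\lambda\to0$ slowly enough.

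**Theorem 2.** *Assume (2.3). Then*

*(a) $\max_{f\in\mathcal O_T}\operatorname{dist}(\sqrt\lambda f,\mathcal S)\to0$ almost surely;*

*(b) $\operatorname{dist}(g,\sqrt\lambda\,\mathcal O_T)\to0$ in probability for every $g\in\mathcal S$.*

*Consequently, $\sqrt\lambda\,\mathcal O_T\to\mathcal S$ in probability, in the Hausdorff distance of the uniform norm.*

The limit depends on $\rho$ only through $\sigma$. In both theorems, any fixed accuracy is reached by moving $O(\log T/(\lambda\eta_T))=o(T)$ examples to the end of the sample. The others keep their original order.

We give two examples. Let $L_K$ be the integral operator of $K$ on $\mathcal L^2_{\rho_X}$, let $\|\cdot\|_\rho$ be the norm of that space, and let $f_\rho$ be the regression function. Put

$$K^x(x',x''):=K(x',x'')-\frac{K(x',x)K(x,x'')}{K(x,x)}.$$

**Example 1.** Let $\psi(r)=r^2$ and assume (2.3). Then, in probability,

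$$\lambda\max_\pi\|f^\pi_{T+1}-f_\rho\|_\rho^2\ \to\ \frac{\sigma^2}2\max_{x\in X}\|L_{K^x}\|.\tag{2.4}$$

The maximum on the right lies between the two largest eigenvalues of $L_K$.

If $f_\rho\in L_K^\beta(\mathcal L^2_{\rho_X})$ with $0<\beta\le1$, the first parameter choice in Example 1 of [12] gives expected squared error $O(\lambda^{2\beta})$ in the original order. With the same data and parameters, the worst order has squared error of exact order $\lambda^{-1}$ whenever $\dim\mathcal H_K\ge2$.

Since (1.2) forgets early examples, one may suspect that reordering merely selects a biased subsample. The second example shows that it does more.

**Example 2.** Let $X=[0,1]$ and $K(x,x')=e^{-|x-x'|}$, with any $q\ge1$ and $0\le\varepsilon<\sigma$. On every subsample, with any nonnegative weights and any $\lambda>0$, the offline solution has uniform norm at most $\|f_*\|_\infty+\sigma$. In contrast,

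$$\lambda\max_\pi\|f_{T+1}^\pi\|_\infty^2\to(1-e^{-2})B\quad\text{in probability}.\tag{2.5}$$

### 2.3 Related work

For examples in their i.i.d. order, the analysis of [12] has been sharpened and extended, for instance in [7, 8, 14]. Proposition 1 of [12] bounds the learning sequence in every order by a quantity of size $\lambda^{-1}$ or larger. Square-root bounds obtained by expanding $\|f_{t+1}\|_K^2$ are now standard; see [7, 14] for the unregularized algorithm. Our Proposition 1 uses that argument and keeps track of the constant, which Theorem 2 shows to be exact when $\dim\mathcal H_K\ge2$.

For a fixed finite system, perceptron and relaxed projection iterates stay bounded in any order [1, 3, 4, 10]. Those bounds depend on the system and do not describe a growing sample. Worst-case orders for noiseless linear regression are studied in [5]. For a fixed data set, the effect of the order on one pass is shown in [11] to be quadratic in a small step size. That perturbative regime differs from ours, where $\sum_{t\le T}\eta_t\to\infty$.

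The closest work in spirit is that of Shumailov et al. [13]. They show, mainly by experiments, that reordering clean data can damage a trained model or plant behavior in it. Their attack chooses genuine examples whose gradients imitate prescribed ones, an idea that also underlies Lemma 1 below. Iterative machine teaching [9, 15] likewise chooses examples to guide gradient descent, but with labels that agree with the target. We know of no earlier determination of the set of outputs over all orders, or of its limit shape.

We do not treat $\theta=1$ or $\lambda=0$. For $\varepsilon>0$, Theorem 1 leaves open the functions with $\sigma-\varepsilon<\min|f-f_*|\le\sigma+\varepsilon$. Theorem 2 has no such gap.

## 3 Proofs of Theorems 1 and 2

If $m\le0$, Theorem 2 follows from Proposition 1, so let $m>0$. Write $R:=\lambda^{-1/2}$ and $\eta:=\eta_T$. Constants $C$ do not depend on $T$, which is always taken large.

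We shall prescribe a deterministic trajectory for the end of the run, and then find examples that make the algorithm follow it. Fix $u,v,\tau>0$ and $p\in\mathcal H_K$, independent of $T$, with

$$\|p-f_*\|_\infty\le\tau,\qquad u+2\tau<m,\qquad v\le q(m-u-2\tau)^{q-1}.\tag{3.1}$$

A *plan* of length $N$ consists of deterministic functions $h_0,\dots,h_N\in\mathcal H_K$ and, for $0\le j<N$,

- a probability measure $\nu_j$ concentrated on $\{x:|h_j(x)-p(x)|\le u\}$;
- a measurable function $c_j:X\to[-v,v]$.

With $s_j:=\eta_{T-N+1+j}$, its *defects* are

$$E_j:=h_{j+1}-(1-\lambda s_j)h_j-s_j\int c_j(x)K_x\,d\nu_j(x).$$

**Lemma 1.** *Suppose a plan is given for each large $T$, and that, as measures,*

$$\sum_{j<N}\nu_j\le o(T/\log T)\,\rho_X.\tag{3.2}$$

*Then there are events $\Omega$ of probability tending to one, possibly on an enlarged probability space, such that*

$$\mathbb E\big[\mathbf 1_\Omega\operatorname{dist}(h_N,\mathcal O_T)\big]\le e^{-\lambda\eta N}\big((\sqrt B+1)R+\|h_0\|_K\big)+\sum_{j<N}\|E_j\|_K+C\eta\sqrt N.$$

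*Proof.* By (3.2), $N=o(T)$, so $\eta\le s_j\le(1+o(1))\eta$.

We first choose label distributions. Let $|h_j(x)-p(x)|\le u$. By (3.1), $\psi'(y-h_j(x))\ge v$ when $y-f_*(x)\ge\sigma-\tau$, and $\psi'(y-h_j(x))\le-v$ when $y-f_*(x)\le-\sigma+\tau$. Condition $\rho(\cdot|x)$ on each of these events, and mix the two laws so that $\psi'(y-h_j(x))$ has mean $c_j(x)$. Together with the marginal $\nu_j$, this defines a law $\tilde\nu_j$ for $(x,y)$.

Next we find these laws in the sample. Put $a:=2\log T/T$. By Definition 1 and (3.2), $a\sum_j\tilde\nu_j\le\rho$. Hence

$$\rho=a\sum_{j<N}\tilde\nu_j+(1-aN)\tilde\nu_*$$

for some probability measure $\tilde\nu_*$. We may therefore generate each example by drawing a mark in $\{0,\dots,N-1,*\}$ and then drawing from the corresponding law. Let $\Omega$ be the event that all of the marks $0,\dots,N-1$ occur. Its complement has probability at most $N(1-a)^T\le1/T$. On $\Omega$, move the first example with mark $j$ to position $T-N+1+j$. Conditionally on the marks, the rearranged examples are independent, and the one in that position has law $\tilde\nu_j$. Expectations below are conditional on the marks.

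Let $(x,y)$ be this example, $f$ the iterate to which it is applied, and $w_j:=f-h_j$. Let $w_N$ be the final output minus $h_N$. Put

$$\Delta:=\psi'(y-f(x))-\psi'(y-h_j(x)),\qquad \zeta:=\psi'(y-h_j(x))K_x-\int c_j(x')K_{x'}\,d\nu_j(x').$$

Then

$$w_{j+1}+E_j=(1-\lambda s_j)w_j+s_j\Delta K_x+s_j\zeta.$$

Since $|y-h_j(x)|\le2\sigma$, the variable $\zeta$ is bounded. It has mean zero and is independent of $w_j$. Monotonicity of $\psi'$ gives $\Delta\,w_j(x)=-|\Delta||w_j(x)|$. Using $\lambda s_j\le1/2$, we obtain

$$\mathbb E\|w_{j+1}+E_j\|_K^2\le(1-\lambda s_j)^2\mathbb E\|w_j\|_K^2+\mathbb E\big[2\kappa^2s_j^2\Delta^2-s_j|\Delta||w_j(x)|\big]+Cs_j^2.$$

If $|w_j(x)|\le1$, then $|\Delta|\le C$. Otherwise, as $|w_j(x)|=O(R)$ by Proposition 1,

$$|\Delta|\le C|w_j(x)|^{q-1}\le CR^{(q-2)_+}|w_j(x)|.$$

In that case the bracket is nonpositive, because $s_jR^{(q-2)_+}=O(T^{-\theta})$. Thus $D_j:=(\mathbb E\|w_j\|_K^2)^{1/2}$ satisfies

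$$D_{j+1}\le\big(e^{-2\lambda\eta}D_j^2+C^2\eta^2\big)^{1/2}+\|E_j\|_K.$$

Induction and Minkowski's inequality give $D_j\le e^{-\lambda\eta j}D_0+\sum_{i<j}\|E_i\|_K+C\eta\sqrt j$. Proposition 1 bounds $D_0$ as required. □

Our plans are obtained by running a sequence of projections backwards. The next lemma is a special case of the convergence of cyclic projections [6].

**Lemma 2.** *Let $g_0\in\mathcal H_K$, $\bar x_0\in X$ and $r>0$. There are points $\bar x_1=\bar x_0,\bar x_2,\dots,\bar x_J$ in $X$, with $|\bar x_k-\bar x_{k-1}|\le r$, having the following property. If $g_k$ is the orthogonal projection of $g_{k-1}$ onto $\{f:f(\bar x_{k-1})=f(\bar x_k)=0\}$, then $\|g_J\|_K\le r$.*

*Proof.* Take a closed chain that starts with $\bar x_1=\bar x_0$ and has steps of length at most $r$. Let it visit enough points that the span $H$ of its kernel sections satisfies $\operatorname{dist}(g_0,H)<r$. The product $Q$ of the projections along the chain is the identity on $H^\perp$ and maps $H$ into itself. If $f\in H$ and $\|Qf\|_K=\|f\|_K$, then every projection fixes $f$, so $f=0$. Since $H$ is finite dimensional, $Q^n\to0$ on $H$. It suffices to traverse the chain many times. □

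**Proof of Theorem 1.** Necessity for $\varepsilon=0$ follows from Proposition 2.

For sufficiency, we may add a small multiple of a kernel section to $f$ and assume $|f(\bar x_0)-f_*(\bar x_0)|<m$ for some $\bar x_0$. Functions of the form $p=\int\varphi(x)K_x\,d\rho_X$ with bounded $\varphi$ are dense in $\mathcal H_K$, because local averages approximate each $K_x$. Hence we can satisfy (3.1) with such a $p$ and with $|f(\bar x_0)-p(\bar x_0)|<u$.

Apply Lemma 2 to $g_0=f-p$, with $r$ so small that $\|g_0\|_K\|K_x-K_{x'}\|_K<u$ whenever $|x-x'|\le r$. For $k\ge2$ we have $g_{k-1}(\bar x_{k-1})=0$, and hence $|g_{k-1}(\bar x_k)|<u$. It follows that, for every $k\ge1$, all functions on the segment $[g_k,g_{k-1}]$ are bounded by $u$ in absolute value on a common neighborhood of $\{\bar x_{k-1},\bar x_k\}$.

The difference $g_{k-1}-g_k$ is a combination of $K_{\bar x_{k-1}}$ and $K_{\bar x_k}$. So there are a probability measure $\nu^k\le C\rho_X$ on that neighborhood and a bounded function $\varphi_k$ with

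$$\Big\|g_{k-1}-g_k-\int\varphi_k(x)K_x\,d\nu^k\Big\|_K\le r/J.$$

For the first $\lceil\log T/(\lambda\eta)\rceil$ steps of the plan, take $h_j=p$, $\nu_j=\rho_X$ and $c_j=\lambda\varphi$. These steps have no defect, except that in the last of them we jump to $p+g_J$. Then, for $k=J,\dots,1$, go from $p+g_k$ to $p+g_{k-1}$ in $n=\lceil L/\eta\rceil$ equal steps, with $\nu_j=\nu^k$ and $c_j=\varphi_k/(ns_j)$. Here $L:=1+\max_k\|\varphi_k\|_\infty/v$, so that $|c_j|\le v$.

The plan ends at $f$, and the norms of its defects sum to at most $2r+O(\lambda)$. Its length is $N=O(\log T/(\lambda\eta))$, and $\sum_j\nu_j\le CN\rho_X$. By (2.1), condition (3.2) holds, $\eta\sqrt N\to0$, and $e^{-\lambda\eta N}R\le R/T\to0$. Since $r$ can be arbitrarily small, Lemma 1 and Markov's inequality give (2.2). □

Theorem 2 requires more. The trajectory must reach size $R$ against the shrinking factor $1-\lambda\eta_t$, and almost every step must increase its norm at nearly the largest possible rate. The usable inputs then lie in thin neighborhoods of level sets. We bound their volume by the segment argument familiar from the Poincaré inequality.

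**Lemma 3.** *Let $W\subset\mathbb R^d$ be a convex body of diameter $D\ge\ell$. Let $G$ be continuous on $W$, with $|G(x)-G(x')|\le\delta$ whenever $|x-x'|\le\ell$. For each $l\in\mathbb R$, the set $\Sigma:=\{x\in W:|G(x)-l|\le\delta\}$ has volume*

$$|\Sigma|\ge\frac{\ell\,|\{G\ge l\}|\,|\{G\le l\}|}{2^dD|W|}.$$

*Proof.* If $G(x)\ge l\ge G(x')$, then $G=l$ somewhere on $[x,x']$. Hence $(1-s)x+sx'\in\Sigma$ for a set of $s\in[0,1]$ of length at least $\ell/D$. For fixed $s$, one of $s$ and $1-s$ is at least $1/2$, so the pairs in $W\times W$ with this property have measure at most $2^d|\Sigma||W|$. Integrate in $s$. □

The shrinking factor will be removed by a change of scale. Put $\Lambda_j:=e^{\lambda\eta j}$. A *move* at time $j$ is a transition

$$G_{j+1}=G_j+\eta\,\bar c_j\int K_x\,d\nu_j,\tag{3.3}$$

where $\bar c_j$ is a number with $|\bar c_j|\le v\Lambda_j$, and $\nu_j$ is a probability measure concentrated on $\{|G_j|\le u\Lambda_j\}$.

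**Lemma 4.** *Let $0<u_0<u$, $b:=u_0v$ and $\delta>0$. There is $r>0$ with the following property.*

*Let $\bar x_0,\bar x_1\in X$ satisfy $|\bar x_0-\bar x_1|\le r$. Let $g'\ne g''$ be finite combinations of kernel sections such that*

$$g'(\bar x_0)=g'(\bar x_1)=g''(\bar x_0)=0,\qquad g''-g'\in\operatorname{span}\{K_{\bar x_0},K_{\bar x_1}\}.$$

*Let $\delta'>0$, and let $j_0=j_0(T)$ satisfy $\Lambda_{j_0}=O(1)$. Then, for large $T$, there is a sequence of moves from time $j_0$ to some time $j_1$ such that*

$$\|G_{j_0}-Rg'\|_K+\|G_{j_1}-Rg''\|_K\le\delta'R,\tag{3.4}$$

$$\big|b(\Lambda_{j_1}^2-\Lambda_{j_0}^2)-\|g''-g'\|_K^2\big|\le\delta\|g''-g'\|_K^2,\tag{3.5}$$

$$\sum_{j_0\le j<j_1}\nu_j\le\frac{CR}{\eta\ell_T}\,\rho_X.\tag{3.6}$$

The construction raises $G$ at inputs where it is slightly positive, and later lowers it at the same inputs, when it is slightly negative there. Both sweeps increase the norm. They cancel exactly as functions, so their shape never needs to be known. Only the short corrections that switch the sign remain.

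*Proof.* **Notation.** Let $\gamma>0$ be small, with $(1+4\gamma)u_0\le u$. Constants in $O(\gamma)$ will be absolute. Choose $r$ so that, for every $\bar x_0$, the set $U:=\{x\in X:|x-\bar x_0|\le2r\}$ satisfies

$$k\le K\le(1+\gamma)k\quad\text{on }U\times U\tag{3.7}$$

for some $k>0$.

Write $g''=g'+ae$ with $a>0$ and $\|e\|_K=1$. Then $e(\bar x_0)=0$ and $e(\bar x_1)\ne0$. Changing all signs if necessary, assume $e(\bar x_1)=-\xi<0$. The function $K_{\bar x_1}+\xi e$ is then a multiple of $K_{\bar x_0}$.

For a small $\varrho>0$, fixed below, let $U_i\subset U$ be the intersection of $X$ with a closed ball about $\bar x_i$, so small that $\|K_x-K_{\bar x_i}\|_K\le\varrho$ on $U_i$. Let $M_i(G)$ be the smallest median of $G$ on $U_i$ with respect to Lebesgue measure. If the increment of $G$ on $U_i$ lies between two numbers, so does the increment of $M_i(G)$.

Put $\alpha_0:=\min\{\gamma a,\delta'/4\}$. We start from $R(g'+\alpha_0e)$ plus the multiple of $K_{\bar x_0}$ that makes $M_0=0$.

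**The cycle.** The moves are grouped into cycles. Let $\Lambda$ be the value of $\Lambda_j$ at the start of the current cycle. A *push* in $W$ at level $l$ adds $\pm\eta v\Lambda\int K_x\,d\nu$ to $G$, where $\nu$ is uniform on

$$\{x\in W:|G(x)-l|\le\gamma u_0\}.$$

We call $\eta v\Lambda$ the *mass* of the push. By (3.7), a push changes $G$ on $U$ by between $k$ and $(1+\gamma)k$ times its mass. A cycle has four stages.

1. Push up in $U_0$, at the current level $M_0(G)$, until $M_0(G)\ge u_0\Lambda$.
2. Push up in $U$, at level $u_0\Lambda$, until $M_1(G)\ge u_0\Lambda$.
3. Push down in $U_1$, at the current level $M_1(G)$, until $M_1(G)\le-u_0\Lambda$.
4. Undo the pushes of stage 2 in reverse order, using the same measures.

In stages 1 and 3 the level is a median, and during stage 2 we have $M_0\ge u_0\Lambda>M_1$. So for each push of stages 1–3,

$$|W\cap\{G\ge l\}|,\ |W\cap\{G\le l\}|\ \ge\ \tfrac12\min_i|U_i|.\tag{3.8}$$

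In particular $G$ attains the level $l$ in $W$, and $\nu$ is well defined.

Let $A$ be the total mass used so far in stage 3, and set $\alpha:=\alpha_0+\xi A/R$. We repeat the cycle while $\alpha<a$. We claim that, initially and after each cycle, with $\Lambda$ the current value of $\Lambda_j$,

$$-(1+3\gamma)u_0\Lambda\le M_0(G)\le0,\tag{3.9}$$

$$b(\Lambda^2-\Lambda_{j_0}^2)=(1+O(\gamma))(\alpha^2-\alpha_0^2),\tag{3.10}$$

$$\|G-R(g'+\alpha e)\|_K\le C_1\varrho R,\tag{3.11}$$

where $C_1$ is independent of $\varrho$ and $T$. These hold initially, since $|g'+\alpha_0e|\le\varrho\|g''\|_K$ on $U_0$. Suppose they hold up to the start of a cycle. By (3.10), $\Lambda=O(1)$, so a single push changes $G$ by $o(1)$.

**Lengths of the stages.** By (3.9), stage 1 has total mass at most $3u_0\Lambda/k$. Fix $\varrho$ small compared with $\gamma\xi\alpha_0$, the required ratio depending only on $C_1$, $\kappa$ and $\|g''\|_K$. By (3.11), stage 2 then starts with $M_1=-(1+O(\gamma))R\xi\alpha$. It therefore takes

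$$n=(1+O(\gamma))\frac{R\xi\alpha}{\eta v\Lambda k}$$

steps and ends with $M_1=u_0\Lambda+o(1)$. The total mass $A_3$ of stage 3 satisfies

$$\frac{2u_0\Lambda}{1+\gamma}\le kA_3\le2u_0\Lambda+o(1),\tag{3.12}$$

and this stage lowers $G$ on $U$ by between $kA_3$ and $(1+\gamma)kA_3$.

**All pushes are moves.** In stages 1–3 we have $|G|\le(1+4\gamma)u_0\Lambda$ on the support of $\nu$ by construction. Just before a push is undone in stage 4, $G$ equals its value just after that push, plus the change made in stage 3. By (3.12), on the support of that push it lies in $[-(1+4\gamma)u_0\Lambda,0]$. Since $(1+4\gamma)u_0\le u$ and $\Lambda\le\Lambda_j$, all pushes are moves.

**The induction step.** Only stages 1 and 3 leave a trace. Stage 1 ends with $M_0=u_0\Lambda+o(1)$, so (3.12) restores (3.9).

The cycle has $2n+O(1/\eta)$ steps and increases $\alpha$ by $\xi A_3/R$. Recalling that $\lambda=R^{-2}$, we find that the increments of $\alpha^2$ and $\Lambda^2$ are, respectively,

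$$(1+O(\gamma))\frac{4\alpha\xi u_0\Lambda}{kR}\qquad\text{and}\qquad(1+O(\gamma))\frac{4\alpha\xi\Lambda}{vkR}.$$

Their ratio is $(1+O(\gamma))b$. Summing over the cycles gives (3.10).

In each cycle, stage 1 has at most twice the mass of stage 3. Also $A\le2aR/\xi$. Replacing $K_x$ by $K_{\bar x_i}$ in all these pushes, we get

$$G=R(g'+\alpha e)+c'K_{\bar x_0}+F,\qquad\|F\|_K\le3A\varrho\le6a\varrho R/\xi,$$

for some number $c'$. On $U_0$ the first and third terms are $O(\varrho R)$, while $K_{\bar x_0}\ge k$ and $M_0(G)=O(1)$. Hence $c'=O(\varrho R)$. This proves (3.11), with $C_1$ depending only on $\|g''\|_K,a,\xi,k$ and $\kappa$.

**Conclusion.** By (3.12), the process stops after $O(R)$ cycles, with $\alpha=a+O(1/R)$. Then (3.11) gives (3.4) if $\varrho$ is small, and (3.10) gives (3.5) if $\gamma$ is small.

At every step, $G$ is the integral of $K_x$ against a signed measure of total variation $O(R)$. By (2.3), its oscillation over distances at most $\ell_T$ is $O(R\,\omega(\ell_T))=o(1)$. Lemma 3 and (3.8) therefore give $\nu_j\le C\ell_T^{-1}\rho_X$.

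Stages 1 and 3 have $O(1/\eta)$ steps. In stage 2, $G(x)$ increases by at least $\eta vk$ per step for every $x\in U$. So each $x$ belongs to only $O(1/\eta)$ of the supports used in that stage, and likewise in stage 4. Summing over $O(R)$ cycles proves (3.6). □

**Proof of Theorem 2.** Let $f\in\mathcal O_T$. By Propositions 1 and 2, $\sqrt\lambda f$ has squared norm at most $B+o(1)$ and is $O(\sqrt\lambda)$ at some point $x$. Subtracting an $O(\sqrt\lambda)$ multiple of $K_x$, and rescaling slightly, gives an element of $\mathcal S$. This proves (a).

In (b), the case $g=0$ follows from Theorem 1. Otherwise we may assume by approximation that $g$ is a finite combination of kernel sections, that $g(\bar x_0)=0$, and that $b:=\|g\|_K^2\in(0,B)$. Choose $u_0\in(0,m)$ with $qu_0(m-u_0)^{q-1}>b$, and put $v:=b/u_0$. Then (3.1) holds for suitable $u>u_0$, $\tau$ and $p$.

Fix $\delta\in(0,1/2)$ and set $L:=1/\delta$. Take $r\le\sqrt b$ as in Lemma 4, and apply Lemma 2 to $g_0=Lg$. For $k=J,\dots,1$, skipping those $k$ with $g_k=g_{k-1}$, apply Lemma 4 at the points $\bar x_{k-1},\bar x_k$ with

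$$g'=g_k,\qquad g''=g_{k-1},\qquad\delta'=\delta/J.$$

Start at time $0$, and start each later piece when the preceding one ends. At a junction, let $G_j$ be the initial function of the new piece.

We obtain $G_0,\dots,G_N$ which satisfy (3.3), apart from jumps of total norm at most $\delta R$. Moreover,

$$\|G_0\|_K\le(\sqrt b+1)R,\qquad\|G_N-RLg\|_K\le\delta R.$$

By orthogonality,

$$\sum_k\|g_{k-1}-g_k\|_K^2=L^2b-\|g_J\|_K^2\in[(L^2-1)b,\,L^2b].$$

Summing (3.5) gives $\Lambda_N=L(1+O(\delta))$. In particular, $N=O(1/(\lambda\eta))=o(T)$.

Let $\Gamma_j:=\prod_{i<j}(1-\lambda s_i)^{-1}$. Then $\Gamma_j\ge\Lambda_j$ and $\Gamma_N/\Lambda_N\to1$. Hence the measures $\nu_j$, together with

$$h_j:=p+\frac{G_j}{\Gamma_j},\qquad c_j:=\frac{\eta\,\bar c_j}{s_j\Gamma_{j+1}},$$

form a plan. Its defect $E_j$ is $\lambda s_jp$, plus the jump divided by $\Gamma_{j+1}$ if there is one. Thus $\sum_j\|E_j\|_K\le\delta R+O(1)$. Condition (3.2) follows from (3.6), since $R/(\eta\ell_T)=T/\log^2T$.

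Finally, $e^{-\lambda\eta N}=O(\delta)$ and $\|h_N/R-g\|_K=O(\delta)+o(1)$. Lemma 1 yields

$$\limsup_{T\to\infty}\mathbb E\big[\mathbf 1_\Omega\operatorname{dist}(g,\sqrt\lambda\,\mathcal O_T)\big]\le C\delta,$$

with $C$ independent of $\delta$. Markov's inequality proves (b).

The set $\mathcal S$ is compact in $C(X)$, by the Arzelà–Ascoli theorem and the weak compactness of balls in $\mathcal H_K$. Applying (b) to a finite net of $\mathcal S$, and using (a), gives the Hausdorff convergence. □

## 4 Error rates in the worst order

### 4.1 Norms and generalization error

**Corollary 1.** *Assume (2.3) and $\dim\mathcal H_K\ge2$. Then, in probability,*

$$\lambda\max_\pi\|f_{T+1}^\pi\|_K^2\to B,\tag{4.1}$$

$$\lambda\max_\pi\|f_{T+1}^\pi\|_\infty^2\to B\max_{x,x'\in X}K^x(x',x'),\tag{4.2}$$

$$\lambda^{q/2}\max_\pi\mathcal E(f_{T+1}^\pi)\to\max_{g\in\mathcal S}\int|g|^q\,d\rho_X.\tag{4.3}$$

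*Proof.* The set $\mathcal S$ contains a function of squared norm $B$. So (4.1) follows from parts (a) and (b) of Theorem 2.

The subspace $\{g:g(x)=0\}$ has reproducing kernel $K^x$. The largest value of $g(x')^2$ on its unit ball is $K^x(x',x')$, and the Hausdorff convergence gives (4.2).

For (4.3), note that $\lambda^{q/2}\psi(y-s/\sqrt\lambda)\to|s|^q$ uniformly for bounded $y$ and $s$, and use the Hausdorff convergence again. □

### 4.2 Example 1: least-square regression

**Proof of Example 1.** Here $B=\sigma^2/2$ and $f_\rho$ is bounded. By Theorem 2, the left side of (2.4) tends to $\max_{g\in\mathcal S}\|g\|_\rho^2$. On the unit ball of $\{g:g(x)=0\}$, the largest value of $\|g\|_\rho^2$ is $\|L_{K^x}\|$. This proves (2.4). That subspace has codimension one in $\mathcal H_K$, so the min-max principle places $\|L_{K^x}\|$ between the two largest eigenvalues of $L_K$. □

### 4.3 Example 2: ε-insensitive regression with the Laplace kernel

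**Proof of Example 2.** The RKHS is the Sobolev space $H^1[0,1]$, with

$$2\|f\|_K^2=f(0)^2+f(1)^2+\int_0^1\big(f^2+f'^2\big)\,dx,$$

as one checks by integrating by parts against $K_x$. Let $M:=\|f_*\|_\infty+\sigma$. Truncating $f$ to $[-M,M]$ increases neither this norm nor the loss on any example. The minimizer of any weighted version of (1.1) is unique, so it equals its truncation.

For the online algorithm, (2.3) holds because $K$ is Lipschitz. Since $K^x(x',x')=1-e^{-2|x-x'|}$, formula (4.2) gives (2.5). □

## Appendix

Write $R:=\lambda^{-1/2}$, $v_t:=\psi'(y_t-f_t(x_t))$ and $a_t:=(|y_t-f_t(x_t)|-\varepsilon)_+$. Then $|v_t|\le qa_t^{q-1}$. By Definition 2, for each fixed $A$,

$$\|f_t\|_K\le AR\quad\Longrightarrow\quad\kappa^2\eta_t|v_t|\le C_A\,t^{-\theta}(1+a_t).\tag{A.1}$$

**Proof of Proposition 1.** Fix $\delta\in(0,1/2)$ and $p\in\mathcal H_K$ with $\|p-f_*\|_\infty\le\delta$. Put $w_t:=f_t-p$ and

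$$B_\delta:=\sup_{a\ge0}qa^{q-1}\big(m+2\delta-(1-\delta)a\big)_+=\Big(\frac{1-1/q}{1-\delta}\Big)^{q-1}(m+2\delta)_+^q.$$

Since $v_t(y_t-f_t(x_t))=|v_t|(\varepsilon+a_t)$, we have

$$v_tw_t(x_t)\le|v_t|(m+\delta-a_t).\tag{A.2}$$

Take $A=\sqrt{B_\delta}+1$. Choose $t_0$, independent of $T$, such that $C_At^{-\theta}\le\delta$ and $b_t:=\lambda\eta_t\le1/2$ for $t\ge t_0$. For $t\le t_0$, the norms $\|w_t\|_K$ are bounded by a constant $C_0\ge\|p\|_K$ which is independent of $T$ and of the data. Put $W:=\sqrt{B_\delta}R+C_0$. For large $T$ we have $W+\|p\|_K\le AR$.

Suppose that $t\ge t_0$ and $\|w_t\|_K\le W$. By (A.1),

$$\kappa^2\eta_t^2v_t^2\le2\eta_t(1-b_t)|v_t|\,\delta(1+a_t).$$

Together with (A.2), this gives

$$\|(1-b_t)w_t+\eta_tv_tK_{x_t}\|_K^2\le(1-b_t)^2W^2+2b_t(1-b_t)B_\delta R^2\le\big((1-b_t)W+b_t\sqrt{B_\delta}R\big)^2.$$

Since $w_{t+1}=(1-b_t)w_t+\eta_tv_tK_{x_t}-b_tp$, it follows that $\|w_{t+1}\|_K\le W$.

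Thus $\|f_t\|_K\le\sqrt{B_\delta}R+2C_0$ for all $t$. As $\delta\to0$ we have $B_\delta\to B$. If $m<0$, then $B_\delta=0$ for small $\delta$. This proves both assertions. □

**Proof of Proposition 2.** Let $H_t:=\min_x(f_t-f_*)(x)$ and $k_0:=\min K>0$, and consider $T/2\le t\le T$. By Proposition 1, $H_t=O(R)$ and $\lambda\|f_t\|_\infty\le C/R$. If $v_t\le0$, then

$$H_{t+1}\le H_t+\eta_t(k_0v_t+C/R).\tag{A.3}$$

If $v_t>0$, then $f_t(x_t)\le y_t-a_t$, and (A.1) gives

$$H_{t+1}\le f_{t+1}(x_t)-f_*(x_t)\le\sigma+o(1).\tag{A.4}$$

Fix $\delta>0$. While $H_t\ge\sigma+\varepsilon+\delta$, we have $v_t\le-q\delta^{q-1}$. By (A.3), $H_t$ then decreases by at least a fixed positive multiple of $\eta_t$. Since $T\eta_T/R\to\infty$, it falls below $\sigma+\varepsilon+\delta$ before time $T$. By (A.3) and (A.4), it never afterwards exceeds $\sigma+\varepsilon+2\delta$.

The same argument with signs reversed gives $\max_x(f_{T+1}-f_*)(x)\ge-(\sigma+\varepsilon+2\delta)$. Since $X$ is connected, $|f_{T+1}-f_*|\le\sigma+\varepsilon+2\delta$ at some point. □
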